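# Collaborative Prediction Without Harm: When Is It Safe to Join Datasets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative prediction partitions $K$ regression datasets and fits least squares on each cell. We ask whether the partition can be chosen from the data so that the expected out-of-sample error never exceeds that of keeping all datasets apart, whatever the true coefficients are. For a fixed design, every rule that sometimes joins is sometimes harmful. For a random design, the answer depends on the number of datasets. Consider translation-invariant rules with $n$ samples per dataset and $p\ge3$ features. A rule that improves on separate training at every parameter exists for two datasets exactly when $n\le 2p$, and for three exactly when $n\le 3p$. For four datasets the transition is at $n=p^2/2+O(p)$. For five or more, such a rule exists at every sample size.

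## 1 INTRODUCTION

Joining datasets lowers variance and introduces bias. Kim et al. (2025) study this tradeoff for least squares with random covariates. They show that joining two datasets helps exactly when a quadratic form in the difference of the true coefficients is small, and they design algorithms that estimate this criterion and cluster many datasets. An estimated criterion sometimes gives the wrong decision, so running such an algorithm may be worse than doing nothing.

This work asks whether that danger can be removed. *Is there a rule for choosing the partition that is never worse, in expectation, than training separately?* Shrinkage estimators have guarantees of this kind (Stein, 1956; Chen et al., 2015). A partition rule, however, cannot shrink: it must join two datasets completely or not at all. The classical results on such choices are negative. Preliminary-test estimators lose to the unrestricted estimator at some parameters (Sclove et al., 1972), and for a fixed design no variable-selection rule dominates another (Kempthorne, 1984). Appendix A discusses related work.

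Table 1 gives the answer for random designs.

**Table 1: Uniform improvement on separate training, with $n\ge p+2$ samples per dataset.**

| Design | Datasets | Possible if | Impossible if |
|---|---|---|---|
| Fixed | any $K$ | never | always |
| Random | $K=2$ | $n\le 2p$ | $n>2p$ |
| Random | $K=3$ | $n\le 3p$ | $n>3p$ |
| Random | $K=4$ | $n\le \frac{p^2}{2}+\frac{7p}{4}+\frac12$ | $n\ge \frac{p^2}{2}+3p+1$ |
| Random | $K\ge5$ | always | never |

We make three contributions.

- First, we construct partition rules that strictly improve on separate least squares at every parameter. They allow covariate shift and never join more than one pair. We know of no earlier rule with this guarantee.
- Second, we prove impossibility results that are exact for two datasets and for three of equal size, and exact to leading order for four.
- Third, we show that five is the smallest number of datasets for which improvement remains possible with arbitrarily large samples.

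## 2 Safe Collaborative Prediction

An example shows why random designs behave differently. Suppose that we join two datasets whenever their estimates are close. This helps when the true coefficients are close, and it hurts when they are moderately far apart. The harm can be repaid on the rare designs where one dataset is nearly singular, since joining then helps even at moderate distances. That creates a smaller harm at larger distances, to be repaid on still rarer designs. The question is whether this can continue forever.

### 2.1 Formulation

**Assumption 1.** The datasets $(X^{(k)},y^{(k)})$, $k\le K$, are independent, and $y^{(k)}=X^{(k)}\beta_k+\epsilon^{(k)}$ with $\epsilon^{(k)}\sim N(0,\sigma^2I_{n_k})$ independent of $X^{(k)}$. The rows of $X^{(k)}$ are i.i.d. with a continuous, everywhere positive density on $\mathbb R^p$ bounded by $Ce^{-c\|x\|^2}$. We have $p\ge3$ and $p+2\le n_1\le\dots\le n_K$. The densities and $\sigma$ are known, and $\beta=(\beta_1,\dots,\beta_K)$ is unknown.

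This covers Gaussian covariates with different means and nonsingular covariances. We scale so that $\sigma=1$ and write
$$S_k=X^{(k)\top}X^{(k)},\quad V_k=S_k^{-1},\quad W_k=\mathbb E\,x^{(k)}x^{(k)\top},\quad b_k=n_k-p-1 .$$
The separate least squares estimates are $\hat\beta_k=\beta_k+e_k$. Given the designs, the errors $e_k\sim N(0,V_k)$ are independent.

A *rule* maps the data, possibly with randomization, to a partition of $\{1,\dots,K\}$. Dataset $k$ then receives the least squares fit on its cell, which we write as $\hat\beta_k+d_k$. With $\|v\|_W^2=\sum_kv_k^\top W_kv_k$, the expected reduction in total out-of-sample error is the *gain*
$$G(\beta)=\mathbb E_\beta\big[\|e\|_W^2-\|e+d\|_W^2\big].\tag{1}$$
A rule is *safe* if $G\ge0$ everywhere and *improving* if $G>0$ everywhere. It is *trivial* if it almost surely joins nothing.

Unless stated otherwise, rules are *invariant*: the partition is unchanged when every $y^{(k)}$ is replaced by $y^{(k)}+X^{(k)}v$ for a common $v$. Rules based on designs, residuals and differences of estimates are invariant. These include $F$-tests, cross-validation and the regression algorithms of Kim et al. (2025).

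Our baseline is the analogue of Kempthorne's theorem for this loss.

**Proposition 1.** *Fix designs of full column rank. If a rule, invariant or not, has nonnegative conditional gain at every $\beta$, then it almost surely joins nothing on those designs.*

### 2.2 Safe Collaborative Prediction for Regression

#### 2.2.1 Criterion for Safe Joining

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) For $K=2$, an improving rule exists if $n_1\le2p$. Otherwise every safe rule is trivial.*

*(b) For $K=3$, an improving rule exists if $n_2\le3p$. Every safe rule is trivial if $n_1>3p$.*

*(c) For $K=4$, an improving rule exists if $n_1\le p^2/2+7p/4+1/2$. Every safe rule is trivial if $n_1\ge p^2/2+3p+1$.*

*(d) For $K\ge5$, an improving rule exists for all sample sizes.*

For centered Gaussian covariates, the out-of-sample error of $\hat\beta_1$ is $\sigma^2(1+p/b_1)$. Part (a) then says that two datasets can be joined safely exactly when the error on the smaller one exceeds twice the noise variance.

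The synthetic experiments of Kim et al. (2025) have $K=2$, $n=50$ and $p\le20$. In that setting, every nontrivial invariant algorithm is worse than separate training for some coefficients. Part (d) shows that this obstruction disappears with five datasets, even if no pair among them can be joined safely on its own.

The impossibility statements follow from an energy criterion. Let $\int\cdot\,d\beta$ denote Lebesgue integration over $(\mathbb R^p)^K$ modulo common translations, a space of dimension $(K-1)p$.

**Lemma 1.** *Let $\pi_R$, $R\ge1$, be integrable functions on this space, with values in $(0,1]$, that tend to $1$ pointwise as $R\to\infty$. Let $\beta^{[k]}$ be $\beta$ with $\beta_k$ replaced by $\beta_k+2e_k$, and put*
$$T_k=\|e_k\|\min\{1,\,|\log\pi_R(\beta^{[k]})-\log\pi_R(\beta)|\}.$$
*Suppose that for every $A>0$ and all $j\ne k$,*
$$\mathcal E_R=\mathbb E\int\pi_R(\beta)\,T_k^2\,\mathbf 1\{\|\beta_k+e_k-\beta_j-e_j\|\le AT_k\}\,d\beta\tag{2}$$
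*is bounded in $R$. Then every safe rule is trivial.*

The indicator in (2) reflects the difference between joining and shrinking. Joining can make a small correction to an estimate only when another estimate lies nearby.

#### 2.2.2 Provable Rules for Joining a Pair

Call a function of $\beta$ *attainable* if it is a pointwise lower bound for the gain of some rule. Let $h_r(x)=e^{-\|x\|^2/r^2}$. A *weight* $B(\beta)$ is a product of at most two factors $h_r(\beta_k-\beta_l)$, possibly with different radii. Let $B^+$ be the same product with all radii doubled.

The next two lemmas give rules that gain on one region and lose a little on a larger one. The first uses nearly singular designs.

**Lemma 2.** *Let $i\ne j$. There are $\nu>p-\frac12$ and $C$ such that, for every large $\Lambda$, there is $c_\Lambda>0$ for which*
$$c_\Lambda\,\rho^{-b_i}\big[h_\rho(\beta_i-\beta_j)B-C\Lambda^{-\nu}h_{\Lambda\rho}(\beta_i-\beta_j)B^+\big]$$
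*is attainable whenever $B$ does not involve $\beta_i$, and $\rho$ and the radii of $B$ are at least $1/c_\Lambda$.*

The second uses well-conditioned designs. It joins two nearly equal estimates, with a probability that depends on their position relative to a third.

**Lemma 3.** *Let $i,j,l$ be distinct. There are $C$ and $N$ such that, for every $\Lambda\ge16$, there is $c_\Lambda>0$ for which*
$$c_\Lambda s^{-N}L^{-p-2}\big[h_s(\beta_i-\beta_j)h_L(\beta_i-\beta_l)B-C\Lambda^{-p}h_{3s}(\beta_i-\beta_j)h_{\Lambda L}(\beta_i-\beta_l)B^+\big]$$
*is attainable whenever $B$ involves neither $\beta_i$ nor $\beta_j$, $s\ge1$, and $L/s$ and the radii of $B$ are at least $1/c_\Lambda$.*

The power of $L$ does not depend on the sample sizes. This is the source of part (d).

#### 2.2.3 From Pairs to Multiple Datasets

We chain these rules so that each one repays the loss of the previous one.

> **Algorithm 1: Joining without harm**
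>
> Input: the datasets, and rules $\mathcal R_0,\mathcal R_1,\dots$ such that $\mathcal R_t$ has gain at least $c_t(F_t-\lambda_tF_{t+1})$, where $0<F_t(\beta)\le1$, $0<c_t\le1$ and $\lambda_t>0$.
>
> 1. Put $w_t=\lambda_0\cdots\lambda_{t-1}$ and $\mathcal Z=\sum_tw_t/c_t$.
> 2. Draw $t$ with probability $w_t/(c_t\mathcal Z)$.
> 3. Return the partition chosen by $\mathcal R_t$.

If $\mathcal Z<\infty$, the gains telescope:
$$G\ge \mathcal Z^{-1}\sum_t(w_tF_t-w_{t+1}F_{t+1})=F_0/\mathcal Z>0.\tag{3}$$
Appendix B.3.3 supplies a chain with $\mathcal Z<\infty$ in each positive case of Theorem 1.

The resulting rules can be made deterministic. They use only the designs, $\hat\beta$ and an independent random seed. The direction of the first residual vector, written in an orthonormal basis of the residual space, is such a seed.

## 3 CONCLUSION

Under random design, a hard choice of partition can improve on separate training at every parameter. Whether it can is governed by the sample size for up to four datasets, and it always can for five or more.

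Our rules establish existence. They join rarely, their guaranteed gains are very small, and they use $\sigma$ and the covariate laws. We have not determined the answer for four datasets in a window of about $5p/4$ sample sizes, or for three datasets with $n_1\le3p<n_2$. The largest safe gain and the positive results for unknown $\sigma$ also remain open.

# Supplementary Material

## A Related Work

**Deciding whether to pool.** The partition problem and its loss come from Kim et al. (2025). Zhou et al. (2017) test a sufficient condition for pooling to reduce mean squared error. Ramchandran and Mukherjee (2026) compare pooled and ensembled ridge regression. Shen et al. (2026) give a pool, decline or abstain rule with guarantees on its error probabilities. These results compare given strategies or control wrong decisions. Theorem 1 concerns the exact risk of the selected fit, simultaneously at all parameters.

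**Selection and shrinkage.** The closest result is that of Kempthorne (1984), who shows that every variable-selection rule is admissible among such rules for a fixed design. Proposition 1 is a Bayesian argument of the same kind, and we claim little novelty for it. Uniform improvement from other datasets is known when shrinkage is allowed (Chen et al., 2015). Gupta and Kallus (2022) show related benefits of shrinkage in stochastic optimization.

**Admissibility and random design.** Brown (1990) discovered that an estimator of a regression intercept can be admissible for every fixed design and inadmissible for a random one. Proposition 1 and Theorem 1 exhibit this paradox for partition rules. Lemma 1 follows the method of Blyth (1951), with an energy in the spirit of Brown (1971) and Eaton (1992). The divergence in the proof of Lemma 3 is modeled on Stein's phenomenon. Algorithm 1 is modeled on the flows to infinity that certify transience (Lyons, 1983).

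## B Proofs and Details

Constants $c,C>0$ may depend on the model and change from line to line. In the statements of Lemmas 2 and 3, $C$, $N$ and $\nu$ do not depend on $\Lambda$. Attainable functions can be mixed, and they can be multiplied by a number in $[0,1]$ by mixing with the trivial rule.

### B.1 Preliminaries

We use two facts about the designs.

**(D1)** $\mathbb P(\|e_k\|>t)\le Ct^{-b_k-2}$. In particular, $\mathbb E\|e\|_W^2<\infty$.

**(D2)** On any bounded set of positive definite matrices, $S_k$ has density at least $c\det(S)^{b_k/2}$.

For rows with law $N(0,vI)$, each coordinate of $e_k$ is a multiple of a Student variable with $b_k+2$ degrees of freedom. The Wishart density is proportional to $\det(S)^{b_k/2}e^{-\operatorname{tr}S/(2v)}$. Under Assumption 1, the density of $X^{(k)}$ is at most a constant times such a Gaussian density, and on bounded sets it is at least a constant times it. Both facts follow.

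We also use $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$ and $\|\nabla h_r(x)\|\le Cr^{-1}e^{-\|x\|^2/(2r^2)}$. For a weight whose radii are at least $r$, these give
$$h_r(x+y)\le h_{2r}(x)e^{\|y\|^2/r^2},\qquad|B(\beta+y)-B(\beta)|\le C\frac{\|y\|}{r}e^{C\|y\|^2/r^2}B^+(\beta).\tag{4}$$

**Proof of Proposition 1.** For small $\varepsilon>0$, take independent priors $\beta_k\sim N(0,\varepsilon^{-1}V_kW_kV_k-V_k)$. Then $\mathbb E[e_k\mid\text{data}]=\varepsilon W_k^{-1}S_k\hat\beta_k$.

The vector $\hat\beta+d$ is the projection of $\hat\beta$ onto the vectors that are constant on cells, in the inner product $\langle u,v\rangle_S=\sum_ku_k^\top S_kv_k$. Hence $\langle\hat\beta,d\rangle_S=-\|d\|_S^2$. The prior average of the gain is therefore
$$\mathbb E\big[-2\langle e,d\rangle_W-\|d\|_W^2\big]=\mathbb E\big[2\varepsilon\|d\|_S^2-\|d\|_W^2\big].$$
For small $\varepsilon$ this is negative unless $d=0$ almost surely. The marginal law of $\hat\beta$ has the same null sets as its law at any $\beta$. The $\hat\beta_k$ are almost surely distinct, so $d=0$ means that nothing is joined. ∎

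### B.2 Impossibility

#### B.2.1 Proof of Lemma 1

Let the rule be safe. Then $\mathbb E_\beta\|d\|_W^2\le4\mathbb E\|e\|_W^2$, so $\mathcal J_R=\int\pi_R(\beta)\,\mathbb E_\beta\|d\|_W^2\,d\beta$ is finite. By (1),
$$\mathcal J_R\le-2\sum_k\int\pi_R(\beta)\,\mathbb E_\beta[e_k^\top W_kd_k]\,d\beta .$$

Given the designs, the residuals are independent of $e$ and their law does not involve $\beta$. We may thus treat them as part of the randomization. By invariance, $d$ is then a function of the designs, the randomization, and $y=\hat\beta$ modulo translations.

Substitute $y=\beta+e$. For fixed $y$, the reflection $e_k\mapsto-e_k$ preserves the joint law, $d$ and $T_k$, and it exchanges $\beta$ with $\beta^{[k]}$. Average over this reflection and use $|a-a'|\le(a+a')\min\{1,|\log a-\log a'|\}$. This gives
$$\mathcal J_R\le C_0\sum_k\mathbb E\int\pi_R(y-e)\,T_k\,\|d\|_W\,\mathbf 1\{k\text{ is joined}\}\,dy .$$

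Let $A_k$ be the set where $k$ is joined and $\|d\|_W<2KC_0T_k$. The complements of these sets contribute at most $\mathcal J_R/2$ in total. On $A_k$, any $j\ne k$ in the cell of $k$ satisfies $\|y_k-y_j\|=\|d_k-d_j\|\le AT_k$ for a constant $A$. Cauchy–Schwarz and the bound on (2) yield
$$\mathcal J_R\le C\sum_k\Big(\mathbb E\int\pi_R(y-e)\|d\|_W^2\mathbf 1_{A_k}\,dy\Big)^{1/2}.\tag{5}$$

Thus $\mathcal J_R\le C\mathcal J_R^{1/2}$, and $\mathcal J_R$ is bounded. By Fatou's lemma, $\mathbb E\int\|d\|_W^2dy<\infty$.

As $R\to\infty$, we have $T_k\to0$ pointwise, and so $\|d\|_W^2\mathbf 1_{A_k}\to0$ pointwise. Dominated convergence in (5) gives $\mathcal J_R\to0$. A second use of Fatou's lemma gives $d=0$ almost everywhere, so the rule is trivial. ∎

In the next two subsections, fix $j\ne k$ and $A$, and put $\eta=\|e_k\|+\|e_j\|$. A *slab of width $t$* is a set $\{\|\beta_k-\beta_j-v\|\le t\}$.

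#### B.2.2 Two or Three Datasets

Let $m=K-1\le2$ and $n_1>Kp$. Then $b_1\ge mp$, and (D1) gives $\mathbb P(\eta>t)\le Ct^{-mp-2}$.

Take $\pi_R=\exp(-\operatorname{diam}(\beta)/R)$. Its total mass is $CR^{mp}$, and a slab of width $t$ has mass at most $Ct^pR^{(m-1)p}$. Also $T_k\le\min\{\eta,2\eta^2/R\}$. Therefore
$$\mathcal E_R\le CR^{mp}\,\mathbb E[\eta^2;\eta>R]+CR^{mp-2p-2}\,\mathbb E[\eta^{2p+4};\eta\le R].$$
The first expectation is $O(R^{-mp})$. Since $2p+4>mp+2$, the second is $O(R^{2p+2-mp})$. Lemma 1 proves the negative parts of (a) and (b). ∎

#### B.2.3 Four Datasets

We need a prior that barely depends on two coefficients when they are close to each other. Let $D_{ab}=\|\beta_a-\beta_b\|$, and let $D_{\min}$ be the least of the six distances. For each of the three perfect matchings $\mathcal M$ of $\{1,2,3,4\}$, let $D^+_{\mathcal M}\ge D^-_{\mathcal M}$ be its two edge lengths. Define the Lipschitz function
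$$U(\beta)=\min_{\mathcal M}\big[D_{\mathcal M}^++3(D^-_{\mathcal M}-D_{\min})\big].$$
It has two properties.

**(U1)** $\min_{\mathcal M}D^+_{\mathcal M}\le U\le4\min_{\mathcal M}D^+_{\mathcal M}$.

**(U2)** If the other five distances are all at least $2D_{12}$, then $U=D_{34}$. The same holds after relabeling.

The first is immediate. For the second, the matching $\{12,34\}$ gives $D_{34}$. Either other matching gives at least $D^+_{\mathcal M}+D^-_{\mathcal M}+D_{12}$, which is at least $D_{34}$ by the triangle inequality.

Assume $n_1\ge p^2/2+3p+1$, so that $b_1\ge p^2/2+2p>3p$. By (D1), $\eta$ has finite moments of order $3p+2\ge2p+4$. Put $L=R^{p/2}\ge R$ and
$$\pi_R(\beta)=\exp\big(-(U(\beta)-R)_+/R-\operatorname{diam}(\beta)/L\big).$$
By (U1), $\pi_R\le C\sum_{\mathcal M}\exp(-D^+_{\mathcal M}/R-\operatorname{diam}(\beta)/L)$. Use the two edges of $\mathcal M$ and one further edge as coordinates. This shows that the total mass is at most $CR^{2p}L^p$, and that a slab of width $t$ has mass at most $Ct^pR^pL^p$.

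By symmetry, take $(k,j)=(1,2)$. On the set in (2), we have $D_{12}\le(A+3)\eta$ at both $\beta$ and $\beta^{[1]}$. Put $C_1=2A+8$. We split (2) into three parts.

*Case 1: $\eta>R/(4C_1)$.* By (D1), the contribution is at most $CR^{2p}L^pR^{-b_1}\le C$.

*Case 2: $\eta\le R/(4C_1)$, and $D_{13},D_{14},D_{23},D_{24}\ge C_1\eta$ at $\beta$.* If $D_{34}\ge C_1\eta$, then (U2) gives $U=D_{34}$ at both $\beta$ and $\beta^{[1]}$. Otherwise (U1) gives $U\le R$ at both. In either event, only the diameter term of $\pi_R$ changes, so $T_1\le2\eta^2/L$. The contribution is at most
$$C\,\mathbb E(\eta^2/L)^{p+2}R^pL^p\le CR^pL^{-2}=C.$$

*Case 3: $\eta\le R/(4C_1)$, and one of those four distances is below $C_1\eta$.* Up to exchanging $3$ and $4$, the points $\beta_1,\beta_2,\beta_3$ lie within $C\eta$ of each other. Every matching pairs $\beta_4$ with one of them, so $\pi_R\le Ce^{-D_{14}/R}$. Since $T_1\le C\eta^2/R$, the contribution for given $e$ is at most
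$$C(\eta^2/R)^{p+2}\eta^pR^p\le C\eta^{3p+2},$$
which has finite mean.

Lemma 1 proves the negative part of (c). ∎

### B.3 Construction of Improving Rules

#### B.3.1 Proof of Lemma 2

Change coordinates so that $W_i=I$. Bound (4) for $B$ survives this change. By equivalence of norms, the conclusion transfers back after multiplying $\rho$ and $\Lambda$ by constants. Write $\theta=(\beta_i-\beta_j)/\rho$.

Fix $\Lambda$. Let $\mathcal C$ be the set of functions $g$ on $\mathbb R^p$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that
$$c\rho^{-b_i}\big[g(\theta)B-\varepsilon h_\Lambda(\theta)B^+\big]$$
is attainable whenever $B$ does not involve $\beta_i$, and $\rho$ and the radii of $B$ are at least $1/c$.

The set $\mathcal C$ is a convex cone. Since $B\le B^+$, it contains every $g$ such that $g\le g_m+\varepsilon_mh_\Lambda$ with $g_m\in\mathcal C$ and $\varepsilon_m\to0$. It suffices to show that $h_1-C\Lambda^{-\nu}h_\Lambda\in\mathcal C$.

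**Step 1: designs with one weak direction.** Let $u$ be a unit vector and $0<s\le\Lambda/10$. With $\xi\sim N(0,1)$, put
$$Y=\theta+s\xi u,\qquad\ell(x)=s^2\xi^2-\|xu-\theta\|^2-x^2u^\top W_ju .$$
We claim that for every $v\perp u$ and every continuous, compactly supported $\phi:\mathbb R^p\to[0,1]$,
$$g(\theta)=\mathbb E[\phi(Y)\,\ell(v^\top Y)]\ \text{ belongs to }\mathcal C,\quad\text{and}\quad|g|\le C_{s,v,\phi}\,h_{5s}.\tag{6}$$

Let $Z=(S_i+S_j)^{-1}S_i$. For small $\delta>0$, consider the design event
$$\mathcal D=\big\{\|\rho^{-2}V_i-s^2uu^\top\|\le\delta,\ \ \|Z-uv^\top\|\le\delta,\ \ \|V_k\|\le C_\delta\text{ for }k\ne i\big\}.$$
We first show that $\mathbb P(\mathcal D)\ge c_\delta\rho^{-b_i-2}$ for a suitable $C_\delta$ and all large $\rho$. For $\tau>0$, set
$$S'=\tau^2(I-uu^\top),\qquad w=u+\tau v,\qquad P=(I+\tau^{-3}ww^\top)^{-1}.$$
Then $P^{-1}S'=\tau^2(I-uu^\top)+wv^\top$ tends to the nilpotent matrix $uv^\top$ as $\tau\to0$. Fix $\tau$ so small that $\|P^{-1}S'-uv^\top\|\le\delta/2$ and all eigenvalues of $P^{-1}S'$ are below $1$. Then $P-S'$ is positive definite.

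For large $\rho$, the first two conditions of $\mathcal D$ hold when $(S_i,S_j)$ lies in a small fixed neighborhood of $(S',P-S')$ and $(\rho s)^2\lambda_{\min}(S_i)$ lies in a small fixed neighborhood of $1$. These $S_i$ have volume at least $c_\delta\rho^{-2}$, as one sees by slicing along the lines $S+tI$. By (D2), their density is at least $c_\delta\rho^{-b_i}$. This proves the probability bound.

On $\mathcal D$, join $i$ and $j$ with probability $\phi(Y')B(\hat\beta)$, where $Y'=(\hat\beta_i-\hat\beta_j)/\rho$. The joined fit is $\hat\beta_j+\rho ZY'$. With $\tilde e=e/\rho$, joining reduces the loss by $\rho^2\ell'$, where
$$\ell'=\|\tilde e_i\|^2+\|\tilde e_j\|_{W_j}^2-\|\tilde e_j+ZY'-\theta\|^2-\|\tilde e_j+ZY'\|^2_{W_j}.$$

Condition on any design in $\mathcal D$. For small $\delta$ and large $\rho$, the covariance of $Y'$ is at most $2s^2I$, so $\mathbb P(\phi(Y')>0)\le C_{s,\phi}e^{-\|\theta\|^2/(6s^2)}$. By Cauchy–Schwarz,
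$$\big(\mathbb E[\phi(Y')^2\ell'^2]\big)^{1/2}\le C_{s,v,\phi}(1+\|\theta\|^2)e^{-\|\theta\|^2/(24s^2)}\le C_{s,v,\phi}\,h_{5s}(\theta).\tag{7}$$

The weight $B(\hat\beta)$ does not involve $e_i$. By (4) and (7), replacing it with $B(\beta)$ changes $\mathbb E[\phi(Y')\ell'B(\hat\beta)]$ by $o(1)h_{5s}(\theta)B^+$ as the radii grow.

Next, take $\delta$ small and then $\rho$ large. The covariance of $(\tilde e_i,\tilde e_j)$ approaches that of $(s\xi u,0)$, and $Z$ approaches $uv^\top$. Hence $\mathbb E[\phi(Y')\ell']$ approaches $g(\theta)$, uniformly over $\mathcal D$ and over compact sets of $\theta$. By (7) and $5s\le\Lambda/2$, the difference is $o(1)h_\Lambda(\theta)$ on all of $\mathbb R^p$. Multiplying by $\rho^2\mathbb P(\mathcal D)$ and mixing with the trivial rule proves (6).

**Step 2: placing the joined fit between the two estimates.** Write $y_\perp=y-uu^\top y$. Fix a continuous radial function $\chi$ with values in $[0,1]$, not identically zero, supported on $1\le\|x\|\le2$. Put $\alpha=1/(2+2\|W_j\|)$. For $0<r\le1/2$, let
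$$\phi(y)=\chi(y_\perp)\exp\big(-(r^{-1}-1)(u^\top y)^2/(2s^2)\big).$$
We claim that $\mathbb E[\phi(Y)\ell(\alpha u^\top Y)]\in\mathcal C$.

We may truncate $\phi$ to compact support, because $\mathbb E[\phi(Y)|\ell(\alpha u^\top Y)|]=o(h_\Lambda(\theta))$ as $\theta\to\infty$, by (8) below. At each point $y$ of the support we have $y_\perp\ne0$, so some $v\perp u$ satisfies $v^\top y=\alpha u^\top y$. A partition of unity therefore splits the truncated $\phi$ into finitely many pieces, on each of which $|v^\top y-\alpha u^\top y|\le\varepsilon$ for a single $v$. Apply (6) to each piece. The total error is $O(\varepsilon)h_\Lambda$, which proves the claim.

Let $t=u^\top\theta$, $\mu=t/s$, $\Xi=\mu+\xi$ and $m=(1-r)\mu^2$. Completing the square gives
$$\mathbb E\big[e^{-(1/r-1)\Xi^2/2}f(\Xi)\big]=\sqrt r\,e^{-m/2}\,\mathbb Ef(r\mu+\sqrt r\xi).\tag{8}$$
Put $A=1-(1+\|W_j\|)\alpha^2=1-\alpha/2$. Since $Y_\perp=\theta_\perp$, on the support of $\phi$ we have $\ell(\alpha u^\top Y)\ge s^2[A\Xi^2-2(1-\alpha)\mu\Xi]-4$. Hence
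$$\mathbb E[\phi(Y)\ell(\alpha u^\top Y)]\ge s^2r^{3/2}\chi(\theta_\perp)e^{-m/2}\Big[A-\frac4{rs^2}-\frac{2-2\alpha-Ar}{1-r}\,m\Big].$$

Now $A/(2-2\alpha)>1/2$. Fix $\frac12<\kappa<\kappa'<A/(2-2\alpha)$. Choose $r$ small and then $s_0\ge1$ large, independently of $\Lambda$. We obtain
$$\chi(\theta_\perp)\,e^{-m/2}(\kappa'-m)\in\mathcal C\qquad\text{for all }u\text{ and }s_0\le s\le\Lambda/10.\tag{9}$$

**Step 3: mixing scales and directions.** After division by $h_\Lambda$, the function in (9) depends continuously on $(s,u)$ in the supremum norm. Its integrals against positive weights therefore lie in $\mathcal C$. With $u$ uniform on the sphere, we get
$$g_1(\theta)=\mathbb E_u[\chi(\theta_\perp)\Psi(u^\top\theta)]\in\mathcal C,\qquad\Psi(t)=\int_{s_0}^{\Lambda/10}s^{-\kappa-1}e^{-m/2}(\kappa'-m)\,ds .$$
Since $-\partial_s(s^{-\kappa}e^{-m/2})=s^{-\kappa-1}e^{-m/2}(\kappa-m)$,
$$\Psi(t)\ge(\kappa'-\kappa)\int_{s_0}^{\Lambda/10}s^{-\kappa-1}e^{-m/2}\,ds-C\Lambda^{-\kappa}e^{-t^2/\Lambda^2}.$$
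Restrict the integral to $s_0+|t|\le s\le2(s_0+|t|)$. For a small constant $c_0$ and all large $\Lambda$, this gives $\Psi(t)\ge c(1+|t|)^{-\kappa}$ when $|t|\le c_0\Lambda$.

For $\|\theta\|\ge3$ we have $\mathbb E_u\chi(\theta_\perp)\asymp\|\theta\|^{1-p}$. Whenever $\chi(\theta_\perp)>0$, we have $\|\theta\|^2-4\le t^2\le\|\theta\|^2$. With $\nu=p-1+\kappa>p-\frac12$, it follows that
$$g_1(\theta)\ge\begin{cases}0,&\|\theta\|\le3,\\ c\|\theta\|^{-\nu},&3\le\|\theta\|\le c_0\Lambda,\\-C\Lambda^{-\nu}h_\Lambda(\theta),&\|\theta\|\ge c_0\Lambda,\end{cases}$$
with constants independent of $\Lambda$.

Finally, apply (6) with $s=4$, $v=0$ and $\phi=1$ on a large fixed ball. Since $\mathbb E\ell(0)=16-\|\theta\|^2$, this gives $g_0\in\mathcal C$ with $g_0\ge1$ on $\|\theta\|\le3$ and $|g_0|\le Ch_{20}$. For a small constant $c_1$ and all large $\Lambda$,
$$g_1+c_1g_0\ge c\,h_1-C\Lambda^{-\nu}h_\Lambda .$$
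This proves the lemma. ∎

#### B.3.2 Proof of Lemma 3

Relabel so that $(i,j)=(1,2)$. We first treat $s=1$ and $B=1$, conditionally on the other datasets. Put $\Delta=\beta_1-\beta_2$ and $z=\beta_1-\hat\beta_l$.

**Step 1: the effect of joining.** Define
$$V=V_1+V_2,\quad H=V_1W_1V_1+V_2W_2V_2,\quad J=V_1W_1-V_2W_2,\quad\Omega=V_1V^{-1}V_2 .$$
Let $q=V^{-1}(\hat\beta_1-\hat\beta_2)$ and $\zeta=e_1-V_1V^{-1}(e_1-e_2)$. Given the designs, $\zeta\sim N(0,\Omega)$ is independent of $q$. The density of $q$ is $\det V\,\varphi_V(Vq-\Delta)$, where $\varphi_V$ is the $N(0,V)$ density.

Joining gives $d_1=-V_1q$ and $d_2=V_2q$. The joined fit is $\hat\beta_c=\beta_1-V_1V^{-1}\Delta+\zeta$, and the loss decreases by
$$2q^\top(V_1W_1e_1-V_2W_2e_2)-q^\top Hq=2q^\top(J\zeta-HV^{-1}\Delta)+q^\top Hq.\tag{10}$$

**Step 2: three designs.** At $(V_1,V_2)=(tI,(1-t)I)$, as $t\to0$,
$$H^{-1}J\Omega=-tI+t^2W_2^{-1}W_1+O(t^3).$$
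The second difference at $t=\tau,2\tau,3\tau$ is $2\tau^2W_2^{-1}W_1+O(\tau^3)$. Fix $\tau<1/4$ so that this matrix is invertible.

Let $(V,A)$ be uniform on a small closed ball around $(I,2\tau I)$ in the space of pairs of symmetric matrices. Let $a$ be independent and uniform on $\{-1,0,1\}$. Let $\Pi$ be the law of $(V_1,V_2)=(A+a\tau I,\ V-A-a\tau I)$. With $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$, define
$$Q(V,A)=\sum_a\omega_a\,(H^{-1}J\Omega)\big|_{V_1=A+a\tau I,\ V_2=V-V_1}.$$
Choose the ball so small that $Q$ is invertible, $V_1,V_2\succ0$, $I/2\preceq V\preceq2I$, and $(V_1,V_2)$ determines $a$. None of these choices depends on $\Lambda$. Suppose for now that $(V_1,V_2)\sim\Pi$.

**Step 3: the gain is a divergence.** Put $M=\Lambda/8$ and $\gamma(x)=x\int_1^Mr^{-p-1}h_r(x)\,dr$. Since $r^{-p-1}\operatorname{div}(xh_r(x))=-\partial_r(r^{-p}h_r(x))$,
$$\operatorname{div}\gamma=h_1-M^{-p}h_M .$$
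Moreover, $\gamma$ and its first two derivatives are $O_\Lambda(h_{2M})$.

Let $x=(\hat\beta_c-\hat\beta_l)/L=(z-V_1V^{-1}\Delta+\zeta)/L$. For $0<\varepsilon\le1$, join with probability
$$\mathbf 1\{\|q\|\le\varepsilon\}\Big[\tfrac12h_{2M}(x)+c'_\Lambda\,\omega_a\,\gamma(x)^\top Q^{-1}H^{-1}q/\varepsilon\Big],$$
where $c'_\Lambda>0$ is small enough that this lies in $[0,1]$.

Write $\mathcal H=h_3(\Delta)h_{4ML}(z)$. We have $\varphi_V\le Ch_2$. By (4), for large $L$, every error term below is bounded by the stated multiple of $\mathcal H$, since polynomial factors and the factor $e^{C(\|\Delta\|^2+\|\zeta\|^2)/L^2}$ are absorbed by the Gaussian densities.

Integrate (10) against the joining probability. Dropping $q^\top Hq$ and replacing $\varphi_V(Vq-\Delta)$ with $\varphi_V(\Delta)$ costs $O_\Lambda(\varepsilon^{p+2})\mathcal H$. The term containing $h_{2M}$ is then odd in $q$ and integrates to zero. The conditional gain is
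$$c''_\Lambda\varepsilon^{p+1}\det V\,\varphi_V(\Delta)\,\omega_a\,\mathbb E_\zeta\big[\gamma(x)^\top Q^{-1}(H^{-1}J\zeta-V^{-1}\Delta)\big]+O_\Lambda(\varepsilon^{p+2})\mathcal H,$$
where $c''_\Lambda>0$ does not depend on the design.

Expand $\gamma$ to first order at $z/L$, with Jacobian $\Gamma$. The remainder contributes $O_\Lambda(\varepsilon^{p+1}L^{-2})\mathcal H$ to the gain. The expectation over $\zeta$ becomes
$$-\big(\gamma(z/L)-L^{-1}\Gamma V_1V^{-1}\Delta\big)^\top Q^{-1}V^{-1}\Delta+L^{-1}\operatorname{tr}\big(\Gamma^\top Q^{-1}H^{-1}J\Omega\big).$$
For fixed $(V,A)$, the first term is affine in $a$, so its sum against $\omega_a$ vanishes. By the definition of $Q$, the second sums to $L^{-1}\operatorname{tr}\Gamma=L^{-1}(\operatorname{div}\gamma)(z/L)$.

Now use $c\,h_1\le\det V\,\varphi_V\le Ch_3$. The gain under $\Pi$ is at least
$$c''_\Lambda\varepsilon^{p+1}L^{-1}\Big[c\,h_1(\Delta)h_L(z)-\big(C\Lambda^{-p}+O_\Lambda(\varepsilon L+L^{-1})\big)\mathcal H\Big].$$
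Take $\varepsilon$ to be a small multiple of $1/L$, depending on $\Lambda$. For all large $L$, the gain is then at least
$$c_\Lambda L^{-p-2}\big[h_1(\Delta)h_L(z)-C\Lambda^{-p}h_3(\Delta)h_{\Lambda L/2}(z)\big].\tag{11}$$

**Step 4: the actual designs.** Let $\Pi_s$ be the law of $s^2(V_1,V_2)$ under $\Pi$. By (D2) and a change of variables, the actual law of $(V_1,V_2)$ is at least $cs^{-N}\Pi_s$ for all $s\ge1$, with $N=2p(p+1)+p(b_1+b_2)$. By rejection sampling, a rule can therefore act on an event of probability $cs^{-N}$ on which the design has law exactly $\Pi_s$.

On that event, apply the rule of Step 3 to $\hat\beta/s$ and $(V_1,V_2)/s^2$, with $L/s$ in place of $L$. Up to a prefactor of at least $cs^{-N}$, this gives (11) with $h_s(\Delta)$ and $h_{3s}(\Delta)$ in place of $h_1(\Delta)$ and $h_3(\Delta)$.

Finally, multiply the joining probability by $B(\hat\beta)\mathbf 1\{V_k\preceq I\text{ for all }k\ge3\}$. This factor depends only on the other datasets, and the event has positive probability. Given such designs, Jensen's inequality and (4) respectively give
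$$\mathbb E[h_L(z)B(\hat\beta)]\ge c\,h_L(\beta_1-\beta_l)B,\qquad\mathbb E[h_{\Lambda L/2}(z)B(\hat\beta)]\le Ch_{\Lambda L}(\beta_1-\beta_l)B^+,$$
once $L$ and the radii are large. These constants do not depend on $\Lambda$, and the lemma follows. ∎

#### B.3.3 Completing the Proof of Theorem 1

We build the chain in Algorithm 1 by repeating a fixed round of one or two applications of the lemmas. Each $F_t$ has the form shown in Table 2. The factors that a lemma does not act on form its weight $B$, and the product in its negative term is $F_{t+1}$. If Lemma 2 is used for two pairs, $\nu$ is the smaller exponent. For $K=4$, Lemma 3 is used with $\Lambda^\vartheta$ in place of $\Lambda$, where $\vartheta>0$ is chosen below.

**Table 2: The chains, with $\beta_{ab}=\beta_a-\beta_b$.**

| $K$ | Form of $F_t$ | One round | Decay $\mathsf d$ | Cost $\mathsf c$ |
|---|---|---|---|---|
| $2$ | $h_\rho(\beta_{12})$ | Lemma 2 for $(1,2)$ | $\nu$ | $b_1$ |
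| $3$ | $h_\rho(\beta_{13})h_{\rho'}(\beta_{23})$ | Lemma 2 for $(1,3)$, then $(2,3)$ | $2\nu$ | $b_2$ |
| $4$ | $h_\rho(\beta_{14})h_s(\beta_{23})h_L(\beta_{24})$ | Lemma 2 for $(1,4)$, then Lemma 3 for $(2,3,4)$ | $\nu+p\vartheta$ | $\max\{b_1,(p+2)\vartheta\}$ |
| $\ge5$ | $h_s(\beta_{12})h_L(\beta_{15})h_{s'}(\beta_{34})h_{L'}(\beta_{35})$ | Lemma 3 for $(1,2,5)$, then $(3,4,5)$ | $2p$ | $p+2$ |

In one round, $\rho$ and $\rho'$ are multiplied by $\Lambda$ or $2\Lambda$, and $s$ and $s'$ by $6$. The radii $L$ and $L'$ are multiplied by $2\Lambda$, or by $2\Lambda^\vartheta$ when $K=4$. For large $\Lambda$, the size conditions of both lemmas therefore hold at every step, provided the initial radii and the initial ratios $L/s$ and $L'/s'$ are large enough.

For a step $t$ in round $m$, the lemmas give
$$w_t\le C_\Lambda(C\Lambda^{-\mathsf d})^m,\qquad1/c_t\le C_\Lambda(C\Lambda^{\mathsf c})^m,$$
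with $C$ independent of $\Lambda$. Hence $\mathcal Z<\infty$ for large $\Lambda$ whenever $\mathsf d>\mathsf c$. We check this in each case, using $\nu>p-\frac12$.

(a) If $n_1\le2p$, then $b_1\le p-1<\nu$.

(b) If $n_2\le3p$, then $b_2\le2p-1<2\nu$.

(c) The bound on $n_1$ says that $b_1\le(p-\frac12)(p+2)/2$, which is less than $\nu+p\nu/2$. Choose $\vartheta<\nu/2$ so close to $\nu/2$ that $b_1<\nu+p\vartheta$. Then also $(p+2)\vartheta<\nu+p\vartheta$.

(d) Since $p\ge3$, we have $p+2<2p$.

In each case, (3) shows that Algorithm 1 is improving. Together with Appendix B.2, this proves Theorem 1. ∎
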